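# Breiman's random forests and their kernel: an exponential separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trees of a forest can be combined by averaging their predictions, or by pooling the observations in their leaves. Pooling gives the kernel estimate known as KeRF. The two estimates are usually regarded as close, and little is known about the kernel when the cuts depend on the responses. We study Breiman's trees (bootstrap, CART criterion, random candidate coordinates) in high dimension. For every Boolean function of $s$ among $d$ uniform binary covariates, we determine the polynomial order of the kernel, which is given by a finite shortest-path problem. The same quantity gives thresholds, in the sample size and in the number of trees, for the consistency of KeRF. With $d^\gamma$ candidate coordinates per node, the worst-case threshold is exactly $d^{s-\gamma+o(1)}$. The average of the same trees can require $e^{cd}$ observations. Pooling also gives polynomial bounds for every continuous sparse regression function, when cut positions lie on a grid.

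*Index Terms* — Random forests, kernel methods, CART, high dimension, sample complexity.

*2020 Mathematics Subject Classification*: 62G08, 62G20, 68Q32.

## 1 Introduction

The random forest of Breiman (2001) grows many randomized CART trees and averages their predictions. It is a standard tool in high dimension, where it is known to be consistent under structural conditions on the regression function, such as submodularity, sufficient impurity decrease or additivity (Syrgkanis and Zampetakis, 2020; Chi et al., 2022; Klusowski and Tian, 2024). Some condition is needed. Tan et al. (2024) prove exponential lower bounds on the sample size of greedy trees and of their averages for parities, the basic examples of functions without the merged-staircase property of Abbe et al. (2022).

A forest also defines a kernel, the probability that two points share a leaf (Breiman, 2000; Geurts et al., 2006). Scornet (2016) studies the associated local average, which he calls KeRF. He shows that it is close to the forest when the leaves have similar sizes, and he computes kernels and rates for two forests whose cuts ignore the data. For Breiman's trees, he points out the difficulty of expressing the kernel, and he reports experiments in which the two estimates perform alike.

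Later rates for KeRF again concern non-adaptive trees (Arnould et al., 2023; Iakovidis and Arcozzi, 2024). The geometry of adaptive cells has been studied in simplified models (Olson and Wyner, 2018; Mei et al., 2026). In experiments with random decision trees, Busch et al. (2021) find that pooling helps on a few data sets and is unstable on others. Bettinger and Portier (2026) single out as open the analysis of the pooled estimate when the cuts depend on the responses and the leaves are small.

We analyze the kernel of Breiman's forest and the pooled estimate in the sparse high-dimensional regime. We find that **pooling can be exponentially more efficient than averaging, with the same trees**. On a hard problem, almost every tree misses the relevant coordinates and ends in a tiny leaf. A polynomially small fraction of the trees find them by chance and stop early, in a very large leaf. These trees have no effect on the average, but they dominate the kernel. We compute the exponent of this fraction for every Boolean target, conditionally on the data and without sample splitting. To our knowledge, both this computation and the separation are new.

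Section 2 defines the trees and the estimates. Section 3 gives two general bounds that explain why averaging and pooling differ. Section 4 contains the main results, and Section 5 the proofs.

## 2 Notations and first definitions

### 2.1 Notations

The sample $\mathcal D_n$ consists of $n\ge2$ independent copies $(\mathbf X_i,Y_i)$ of a pair $(\mathbf X,Y)$. The $j$-th coordinates of $\mathbf X_i$ and $\mathbf X$ are $X_{ij}$ and $X^{(j)}$. The regression function $m(\mathbf x)=\mathbb E[Y\mid\mathbf X=\mathbf x]$ depends on a set $S$ of $s$ *relevant* coordinates, unknown to the algorithm. We use two models.

**(H1)** *$\mathbf X$ is uniform on $\{-1,1\}^d$, $Y\in\{-1,1\}$, and $m(\mathbf x)=\lambda f(\mathbf x_S)$. Here $f:\{-1,1\}^s\to\{-1,1\}$ is not constant and $0<\lambda\le1$. We set $\sigma^2=1-\lambda^2$.*

**(H2)** *$\mathbf X$ is uniform on $[0,1]^d$ and $Y=g(\mathbf X_S)+\varepsilon$. Here $g$ is continuous, and $\varepsilon$ is bounded, centred and independent of $\mathbf X$, with variance $\sigma^2>0$.*

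Under (H1), a cut divides a cell according to the sign of one coordinate. Under (H2), it divides one side of the cell at a relative position taken from a fixed finite set $\Gamma\subset(0,1)$. For instance, $\Gamma=\{1/2\}$ gives centred cuts. A cell of depth $k$ is a set obtained from the whole cube by $k$ successive cuts, along distinct coordinates under (H1). We write $|A|=\mathbb P[\mathbf X\in A]$ and $m_A=\mathbb E[Y\mid\mathbf X\in A]$.

Each tree uses a bootstrap sample of size $n$, in which observation $i$ appears $w_i$ times. Let $N(A)=\sum_iw_i\mathbf 1_{\mathbf X_i\in A}$, and let $\bar Y(A)$ be the mean bootstrap response in $A$. The tree has three parameters: the number $q$ of candidate coordinates, a node size $n_0\ge1$ and an impurity threshold $\tau\ge0$. A node $A$ is treated as follows.

1. If $N(A)\le n_0$, or if the empirical variance of the bootstrap responses in $A$ is at most $\tau$, then $A$ is a leaf.
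2. Otherwise, a uniform set of $q$ candidate coordinates is drawn. A cut of $A$ into $A_-$ and $A_+$ along a candidate has gain
$$G=\frac{N(A_-)N(A_+)}{N(A)}\big(\bar Y(A_+)-\bar Y(A_-)\big)^2,$$
with $G=-1$ if one side contains no bootstrap point.
3. The cut of largest gain is performed, ties being broken by independent uniform marks. If all gains equal $-1$, then $A$ is a leaf.

For two classes, $G$ is proportional to the Gini gain. Under (H1), the choice $q=\lfloor\sqrt d\rfloor$, $n_0=1$, $\tau=0$ is therefore the default classification forest.

The variable $\Theta$ collects the weights, candidates and marks of one tree. We write $\mathbb P_\Theta$ and $\mathbb E_\Theta$ for integration over $\Theta$ alone. The leaf containing $\mathbf x$ is $A_n(\mathbf x,\Theta)$. Its size is $N_n(\mathbf x,\Theta)\ge1$ and its mean response is $m_n(\mathbf x,\Theta)$.

### 2.2 Averaging and pooling

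Let $\langle\cdot\rangle$ denote the average over $M$ independent trees, with $\langle\cdot\rangle=\mathbb E_\Theta$ when $M=\infty$. For $\beta\ge0$, set
$$m^{(\beta)}_{M,n}(\mathbf x)=\frac{\langle N_n(\mathbf x,\Theta)^\beta\,m_n(\mathbf x,\Theta)\rangle}{\langle N_n(\mathbf x,\Theta)^\beta\rangle}.$$
The case $\beta=0$ is Breiman's forest $m_{M,n}$. The case $\beta=1$ is the KeRF estimate $\widetilde m_{M,n}$, the mean of all responses found in the leaves containing $\mathbf x$. The kernel, or connection function, of the infinite forest is
$$K_n(\mathbf x,\mathbf z)=\mathbb P_\Theta[\mathbf z\in A_n(\mathbf x,\Theta)].$$

We count observations with their bootstrap multiplicities. One may instead count every original observation once, after the tree is grown. Then $\widetilde m_{\infty,n}(\mathbf x)$ is exactly $\sum_iY_iK_n(\mathbf x,\mathbf X_i)/\sum_iK_n(\mathbf x,\mathbf X_i)$. Our proofs apply to both conventions, since Lemma 1 below controls both kinds of counts.

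## 3 Relation between KeRF and random forests in high dimension

An average of bounded predictions is governed by the typical tree. This leads to the following lower bound. Its second case is a version of the symmetry argument of Tan et al. (2024), which we include for completeness.

**Proposition 1.** *Assume (H1) or (H2). There is a constant $C$, depending only on $s$, $\Gamma$ and a bound on $|Y|$, such that for all $M\le\infty$ and all $q,n_0,\tau$,*
$$\mathbb E\big[m_{M,n}(\mathbf X)-m(\mathbf X)\big]^2\ge\operatorname{Var}m(\mathbf X)-C\,\frac{q\log n}{d}.$$
*If each relevant coordinate, taken alone, is independent of $Y$, then $q$ can be replaced by $1$.*

With $q=\lfloor\sqrt d\rfloor$, the forest thus needs $e^{c\sqrt d}$ observations for every non-constant target. For a parity of order $s\ge2$, it needs $e^{cd}$ observations, whatever the tuning.

The error of KeRF is instead controlled by the *mean* leaf size, which a few trees can make large. In the noiseless case this requires no assumption on the design.

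**Proposition 2.** *Let $\mathbf X$ have any law $\nu$ on $\{-1,1\}^d$, and let $Y=m(\mathbf X)\in\{-1,1\}$. Consider any forest grown without resampling, whose leaves are subcubes containing at least one observation and only one label. Let $\delta\in(0,1)$ and $D=\log(2\cdot3^d/\delta)$.*

*(i) With probability at least $1-\delta$,*
$$\int\mathbb E_\Theta[N_n(\mathbf x,\Theta)]\;\big|\widetilde m_{\infty,n}(\mathbf x)-m(\mathbf x)\big|\,\nu(\mathrm d\mathbf x)\le2D.$$

*(ii) Suppose that a node is cut exactly when it contains both labels, along a coordinate chosen uniformly among those that separate its observations. Suppose that $m$ is computed by a decision tree of depth $k\le d$. If $\epsilon\in(0,1)$ and $n\ge8(2d)^kD/\epsilon^2$, then $\int|\widetilde m_{\infty,n}-m|\,\mathrm d\nu\le3\epsilon$ with probability at least $1-2\delta$.*

In part (ii), a useful coordinate is chosen with probability at least $1/d$. Breiman's trees offer no such guarantee. A coordinate must beat $q-1$ competitors, and all trees use the same data to rank them. The next section deals with this case.

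## 4 Breiman KeRF estimates

We work in the following regime.

**(H3)** *The dimension $d$ tends to infinity, while $s,f,\lambda,g,\Gamma,\tau,\beta$ and the law of $\varepsilon$ are fixed. For some $\alpha>0$ and $\gamma\in(0,1]$,*
$$n=d^{\alpha+o(1)},\qquad q=d^{\gamma+o(1)}\le d/2,\qquad n_0=d^{o(1)}.$$
*Either $M=d^{\mu+o(1)}$ with $0\le\mu<\infty$, or $M=\mu=\infty$.*

This includes both usual choices, $q=\lfloor\sqrt d\rfloor$ and $q=\lfloor d/3\rfloor$.

**Binary covariates.** Assume (H1), and call a cell *pure* if $m$ is constant on it. An impure cell satisfies $|m_A|\le\lambda(1-2^{1-s})$. The conditional variance of $Y$ is therefore $\sigma^2$ on pure cells and at least $\sigma^2+2^{1-s}\lambda^2$ on the others. We require that
$$\sigma^2<\tau<\sigma^2+2^{1-s}\lambda^2,\qquad\text{or}\qquad\tau=\sigma^2=0.\tag{1}$$
The second alternative is the default stopping rule on noiseless labels.

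A *route* at $\mathbf x$ is a sequence $J=(j_1,\dots,j_k)$ of distinct relevant coordinates. It defines the cells
$$B_p=\{\mathbf z:z_{j_1}=x_{j_1},\dots,z_{j_p}=x_{j_p}\},\qquad0\le p\le k.$$
Step $p$ is *blind* if $\mathbb E[YX^{(j_p)}\mid\mathbf X\in B_{p-1}]=0$, and *visible* otherwise. In other words, a blind step is a cut that has no gain in the population. The cost of the route is
$$\operatorname{cost}(J)=\#\{\text{blind steps}\}+(1-\gamma)\,\#\{\text{visible steps}\}.$$
The route is a *certificate* if $B_k$ is pure and $B_{k-1}$ is not. With $\min\emptyset=\infty$, define
$$c(\mathbf x,\mathbf z)=\min\{\operatorname{cost}(J):J\text{ is a certificate at }\mathbf x\text{ and }\mathbf z\in B_k\},\qquad c(\mathbf x)=c(\mathbf x,\mathbf x).$$
These numbers depend only on $f$, $\gamma$, $\mathbf x_S$ and $\mathbf z_S$. The last step of a certificate is always visible, so
$$c(\mathbf x)\le s-\gamma.\tag{2}$$

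In the next two theorems $\mathbf x_S$ is fixed. The other coordinates of $\mathbf x$ do not matter, by symmetry. The first theorem gives the order of the kernel, down to the level $1/n$.

**Theorem 4.1.** *Assume (H1), (H3) and (1). Fix $\mathbf z_S$. Let $\mathbf Z$ have relevant part $\mathbf z_S$ and uniform irrelevant part, independent of everything else. Then, in probability,*
$$\frac{\log\max\{K_n(\mathbf x,\mathbf Z),1/n\}}{\log d}\to-\min\{c(\mathbf x,\mathbf z),\alpha\},\qquad\frac{\log\mathbb E_\Theta[N_n(\mathbf x,\Theta)]}{\log d}\to\max\{\alpha-c(\mathbf x),0\}.$$

Thus, when $\alpha>c(\mathbf x)$, the kernel is largest on the cells of the cheapest certificates at $\mathbf x$. These cells are defined by relevant coordinates only. This yields our main result.

**Theorem 4.2.** *Assume (H1), (H3) and (1), and let $\kappa=\min(\alpha\beta,\mu)$.*

*(i) If $\kappa>c(\mathbf x)$, then $\mathbb E[m^{(\beta)}_{M,n}(\mathbf x)-m(\mathbf x)]^2\to0$.*

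*(ii) If $\kappa<c(\mathbf x)$ and $n_0\ge(\log d)^{20}$, then, with probability tending to one,*
$$|m^{(\beta)}_{M,n}(\mathbf x)-m(\mathbf x)|\ge2^{-s}\lambda.$$

*(iii) Suppose that $\gamma<1$, or that each relevant coordinate is uncorrelated with $Y$. Let $\mathbf x$ and $\mathbf x'$ agree outside $S$. If $\kappa<\min\{c(\mathbf x),c(\mathbf x')\}$, then $m^{(\beta)}_{M,n}(\mathbf x)-m^{(\beta)}_{M,n}(\mathbf x')\to0$ in probability.*

Parts (i) and (ii) locate the threshold for every function and every point, once the node size is at least polylogarithmic. Parts (i) and (iii) also hold for fully grown trees ($n_0=1$). For such trees our converse is weaker than (ii): it gives inconsistency when two points of cost above $\kappa$ have different labels. This is enough to determine the worst case.

**Parities.** For $f=x_1\cdots x_s$ with $s\ge2$, every certificate has $s-1$ blind steps and one visible step. Hence $c\equiv s-\gamma$. Combining this with (2), Theorem 4.2 and Proposition 1 gives the following statement.

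**Corollary 1.** *Assume (H1), (H3) and (1), with $s\ge2$. If $\min(\alpha,\mu)>s-\gamma$, then $\mathbb E[\widetilde m_{M,n}(\mathbf X)-m(\mathbf X)]^2\to0$ for every $f$. If $\min(\alpha,\mu)<s-\gamma$, this risk is at least $\lambda^2-o(1)$ for the parity.*

*For the parity, and without assuming (H3) or (1), the risk of $m_{M,n}$ is at least $\lambda^2-o(1)$ whenever $\log n=o(d)$.*

For example, on the noiseless target $x_1x_2$, the KeRF threshold is $d^{3/2}$ when $q=\lfloor\sqrt d\rfloor$, and $d$ when $q=\lfloor d/3\rfloor$.

**An unbalanced interaction.** Let $f=1$ if $x_1=x_2=x_3$, and $f=-1$ otherwise. The first step of a certificate is blind and the others are visible. Hence $c(\mathbf x)=3-2\gamma$ where $f=1$, and $c(\mathbf x)=2-\gamma$ elsewhere. If $n_0\ge(\log d)^{20}$, Lemmas 1 and 2 below give $m_{M,n}(\mathbf x)\to\mathbb EY=-\lambda/2$ in probability, for all $\alpha$ and $\mu$. So even the sign of the forest is wrong on a quarter of the cube, in a range where KeRF is consistent.

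**Other weights.** For any $\beta>0$, a sample size exponent above $(s-\gamma)/\beta$ suffices for every $f$. Breiman's choice $\beta=0$ is the only member of the family that fails at all polynomial sample sizes. Increasing $\beta$ does not reduce the number of trees required, and we claim no computational gain over an exhaustive search for $S$.

**Continuous covariates.** The gain from pooling extends to regression, with no condition on $g$ beyond continuity.

**Theorem 4.3.** *Assume (H2). For every $\epsilon>0$ there is $\delta_0>0$ with the following property. For each $\tau\in(\sigma^2,\sigma^2+\delta_0]$ there is $c_\star<\infty$, independent of $\alpha,\beta,\gamma,\mu$, such that under (H3) with $\min(\alpha\beta,\mu)>c_\star$,*
$$\mathbb P\Big[\sup_{\mathbf x\in[0,1]^d}|m^{(\beta)}_{M,n}(\mathbf x)-m(\mathbf x)|\le\epsilon\Big]\to1.$$

For $g=\cos(2\pi(x_1+x_2))$, each coordinate is independent of $Y$. By Proposition 1, the average of the same trees has risk at least $1/2-C(\log n)/d$. We do not identify the optimal $c_\star$. In both models, noisy responses require $\tau$ to be tuned slightly above the noise variance.

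## 5 Proofs

**Proof of Proposition 1.** A tree has at most $n$ leaves, and a leaf of depth $k$ has mass at most $\vartheta^k$, for a constant $\vartheta<1$. The entropy bound $\sum_A|A|\log(1/|A|)\le\log n$ shows that the leaf of $\mathbf X$ has expected depth $O(\log n)$.

Let $R$ be the event that the path of $\mathbf X$ contains a relevant cut. Each node on the path has a relevant candidate with conditional probability at most $sq/d$. Hence $\mathbb P[R]=O(q\log n/d)$.

Now suppose that each relevant coordinate is independent of $Y$. For $j\in S$, grow a second tree with the same $\Theta$, after deleting $S\setminus\{j\}$ from all candidate sets. If the first relevant cut on the original path is along $j$, the second tree makes this cut too. Its $d-s+1$ available coordinates are i.i.d. and jointly independent of $Y$. By symmetry, the expected number of cuts along $j$ on its path is $O(\log n)/(d-s+1)$. Summing over $j$ gives $\mathbb P[R]=O(\log n/d)$.

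Let $\mathbf X'$ be obtained from $\mathbf X$ by resampling its relevant coordinates. Outside $R$, the two points share a leaf, so
$$\mathbb E|m_{M,n}(\mathbf X)-m_{M,n}(\mathbf X')|=O(\mathbb P[R]).$$
Since $m_{M,n}(\mathbf X')$ is independent of $m(\mathbf X)$, we have $\mathbb E[m_{M,n}(\mathbf X')-m(\mathbf X)]^2\ge\operatorname{Var}m(\mathbf X)$. All these variables are bounded, and the result follows. ∎

**Proof of Proposition 2.** We use the counting argument of Blumer et al. (1987). There are $2\cdot3^d$ pairs consisting of a subcube $A$ and a label $y$. With probability at least $1-\delta$, every set $A\cap\{m\ne y\}$ that contains no observation has mass at most $D/n$. If $y_A$ is the label of the leaf $A$, the integral in (i) equals
$$2\,\mathbb E_\Theta\sum_{\text{leaves }A}N(A)\,\nu(A\cap\{m\ne y_A\})\le2D.$$

For (ii), let $B$ be the leaf containing $\mathbf x$ in the decision tree that computes $m$, and suppose that $N(B)\ge1$. A node $A\supset B$ with both labels contains observations inside and outside $B$. One of the coordinates defining $B$ then separates its observations, and is chosen with probability at least $1/d$. At most $k$ such choices lead to a leaf containing $B$. Therefore $\mathbb E_\Theta[N_n(\mathbf x,\Theta)]\ge d^{-k}N(B)$.

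The sets $B$ with $\nu(B)<\epsilon2^{-k}$ contribute at most $2\epsilon$ to the error. By Chernoff's bound, all the others satisfy $N(B)\ge n\epsilon2^{-k-1}$, except with probability $2^k\exp(-n\epsilon2^{-k}/8)\le\delta$. By (i), they contribute at most $4D(2d)^k/(n\epsilon)\le\epsilon$. ∎

From now on (H3) holds and $d$ is large. We set
$$\ell=\log d,\qquad L=\lceil\ell^2\rceil,\qquad r=\lceil\ell^{1/4}\rceil,\qquad n_1=\max(n_0,\ell^{20})=d^{o(1)}.$$
An event is *negligible* if its probability is at most $e^{-c\ell^2}$ for some constant $c>0$. All three theorems use the following concentration bound.

**Lemma 1.** *Assume (H1) or (H2). Let $\Omega$ be the event that $\max_iw_i\le\ell^2$, that $|n^{-1}\sum_iw_i^2-2|\le n^{-1/3}$, and that*
$$\Big|\sum_iw_i^p\big(Y_i^k\mathbf 1_{\mathbf X_i\in A}-\mathbb E[Y^k\mathbf 1_{\mathbf X\in A}]\big)\Big|\le\ell^9\big(\sqrt{n|A|}+1\big)\tag{3}$$
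*for all $p,k\in\{0,1,2\}$ and all cells $A$ of depth at most $L$, with $0^0=1$. Then $\Omega^c$ is negligible, and the following hold on $\Omega$, uniformly over cells.*

*(a) If $\max(N(A),n|A|)\ge\ell^{19}$, then $A$ has depth less than $L$ and $N(A)=(1+o(1))n|A|$. The empirical mean and variance in $A$ are within $o(1)$ of their population values.*

*(b) A node with $N(A)>n_1$ is a leaf if and only if its empirical variance is at most $\tau$. Under (H1) and (1), this happens if and only if it is pure.*

**Proof.** We have $\mathbb P[w_i\ge k]\le1/k!$, which controls the maximum. The weights are i.i.d. Poisson$(1)$ variables conditioned on their sum being $n$, an event of probability at least $1/(e\sqrt n)$. Hoeffding's inequality for the squares of these variables, truncated at $\ell^4$, controls $\sum_iw_i^2$.

Given such weights, the summands in (3) are independent, centred and $O(\ell^4)$, with total variance $O(\ell^8n|A|)$. By Bernstein's inequality, (3) fails with probability at most $2e^{-c\ell^5}$. There are $e^{O(\ell^3)}$ cells to consider.

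A cell of depth at least $L$ has $n|A|\le1$. It also has $N(A)\le1+2\ell^9$, by (3) applied to its ancestor of depth $L$. The rest of (a) follows directly from (3).

If $N(A)>n_1$, then (a) applies to $A$ and to its possible children. Since $q>L$, some candidate cut leaves bootstrap points on both sides. So only the variance rule can stop the tree at $A$. The last assertion follows from (a) and (1). When $\sigma^2=0$, we use that the responses in a pure cell are all equal. ∎

To prove Theorems 4.1 and 4.2, we need matching bounds on the probability that a tree follows a given route. Assume (H1) and (1), and fix $\mathbf x$. Let $\mathcal M_t$ be the candidate set used for the $t$-th cut on the path of $\mathbf x$. These sets and the corresponding marks can be taken i.i.d. over $t\ge1$, independent of the data and of the weights.

We call $(X_{ij})_{i\le n}$ *column $j$*. Two uncorrelated $\{-1,1\}$-valued variables are independent. This gives the following property of a blind step $p$.

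**(B)** *Given the responses, the irrelevant columns and the columns $j_1,\dots,j_{p-1}$, the entries $X_{ij_p}$ of the observations in $B_{p-1}$ are independent uniform signs.*

**Lemma 2.** *Let $J=(j_1,\dots,j_k)$ be a route at $\mathbf x$. The probability, over the data and $\Theta$, that the first $k$ relevant cuts on the path of $\mathbf x$ are along $j_1,\dots,j_k$ is at most $d^{-\operatorname{cost}(J)+o(1)}$.*

**Proof.** The law of the depth of the leaf of $\mathbf x$ is unchanged if the irrelevant part of $\mathbf x$ is drawn uniformly. As there are at most $n$ leaves, this depth exceeds $L$ with probability at most $n2^{s-L}$, which is negligible.

The *score* of a coordinate $j$ in a cell $A$ at time $t$ is the pair (gain, mark), ordered lexicographically. Let $\pi_{t,j}(A)$ be the conditional probability that a fresh uniform column, with a fresh mark, would have at least this score. Because of the marks, $\pi_{t,j}(A)$ is uniform on $[0,1]$ whenever the entries of column $j$ in $A$ are conditionally independent uniform signs. This is true however few observations $A$ contains.

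Fix $t\le L$ and a cell $A$ of depth at most $L$. At least $q/2$ members of $\mathcal M_t$ are irrelevant and not fixed in $A$. Their values $\pi_{t,j}(A)$ are conditionally independent and uniform. They all exceed $\ell^4/q$ with probability at most $e^{-\ell^4/2}$. We take a union bound over $t$ and $A$. Outside a negligible event, every coordinate cut on the path then has $\pi$-value at most $\ell^4/q$.

Fix times $t_1<\dots<t_k\le L$. Define an auxiliary path of cells $A_t\ni\mathbf x$ that ignores the stopping rule. It uses coordinate $j_p$ at time $t_p$, and the best irrelevant candidate at all other times. If the first $k$ relevant cuts of the true path are $J$, at these times, the two paths agree up to time $t_k$.

Let $E_p$ be the event $\{j_p\in\mathcal M_{t_p}\}$, intersected with $\{\pi_{t_p,j_p}(A_{t_p-1})\le\ell^4/q\}$ if step $p$ is blind. Condition on the variables listed in (B), on the weights, and on the candidates and marks before time $t_p$. This determines $A_{t_p-1}$, the observations it contains, and $E_1,\dots,E_{p-1}$. The conditional probability of $E_p$ is $q/d$ for a visible step. By (B), it is $(q/d)(\ell^4/q)=\ell^4/d$ for a blind step.

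Multiplying these probabilities and summing over the at most $L^s$ choices of times proves the lemma. ∎

The lower bound is harder, because it must hold conditionally on the data. We first let the tree make $r$ irrelevant cuts. This costs only a factor $d^{o(1)}$, and it leads different trees to almost disjoint sets of observations. We then combine two classical tools: exponential tilting and a second-moment bound on a likelihood ratio.

Let $A$ be an impure cell of depth at most $r+s$. Define
$$a_i(A)=\frac{w_i\mathbf 1_{\mathbf X_i\in A}(Y_i-m_A)}{\sqrt{2n|A|(1-m_A^2)}},\qquad\xi_j(A)=\sum_ia_i(A)X_{ij}.$$
Call a vector $a$ *regular* if $\max_i|a_i|\le n^{-1/3}$ and $|\sum_ia_i^2-1|\le n^{-1/3}$. Since $n|A|=n^{1-o(1)}$, the vector $a(A)$ is regular on $\Omega$.

The gain of a coordinate $j$ not fixed in $A$ can be written
$$G_j(A)=\frac{N(A)}{4N(A_-)N(A_+)}\Big(\sum_iw_i\mathbf 1_{\mathbf X_i\in A}X_{ij}\big(Y_i-\bar Y(A)\big)\Big)^2.$$
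Suppose that $\mathbb E[YX^{(j)}\mid\mathbf X\in A]=0$. By (3), replacing $\bar Y(A)$ by $m_A$ changes the sum by $O(\ell^{18})$, and the prefactor is $(1+O(n^{-1/3}))/(n|A|)$. Thus, uniformly on $\Omega$,
$$\sqrt{\frac{G_j(A)}{2(1-m_A^2)}}=|\xi_j(A)|+o(1),\qquad|\xi_j(A)|=O(\ell^9).\tag{4}$$
If instead $\mathbb E[YX^{(j)}\mid\mathbf X\in A]\ne0$, then $G_j(A)\ge n^{1-o(1)}$ on $\Omega$.

**Lemma 3.** *Let $a$ be regular, let $\zeta_i$ be independent uniform signs, and put $\xi=\sum_ia_i\zeta_i$ and $u_*=\sqrt{2\log q}$.*

*(i) For $0<u\le2\sqrt\ell$, the product $\Lambda=\prod_i(1+ua_i\zeta_i)$ is a probability density, and $\log\Lambda=u\xi-u^2/2+o(1)$ uniformly. Under this density, $\xi$ has mean $u+o(1)$ and variance at most $1+o(1)$.*

*(ii) Under the original law, $\mathbb P[\xi\ge u_*-5]\ge2\ell^4/q$ and $\mathbb P[|\xi|>u_*+r]=o(1/q)$, uniformly in $a$.*

**Proof.** Under $\Lambda$, the signs are independent with means $ua_i$. Part (i) follows from this and from $\log(1+y)=y-y^2/2+O(|y|^3)$.

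Take $u=u_*-3$. By Chebyshev's inequality, the event $|\xi-u|\le2$ has probability at least $1/2$ under $\Lambda$. On this event, $\log\Lambda\le(u+2)^2/2=\log q-u_*+1/2$. Its original probability is therefore at least $e^{u_*-1/2}/(2q)\ge2\ell^4/q$. The last bound is Hoeffding's inequality. ∎

Fix a certificate $J=(j_1,\dots,j_k)$ at $\mathbf x$. Let $\mathcal E$ be the event that $\mathcal M_t\cap S=\emptyset$ for $t\le r$, and $\mathcal M_{r+p}\cap S=\{j_p\}$ for $p\le k$. Since $q\le d/2$,
$$\mathbb P[\mathcal E]\ge3^{-s(r+k)}(q/d)^k=d^{-k(1-\gamma)+o(1)}.\tag{5}$$
We write $\mathbb P^*$ and $\mathbb E^*$ when the randomization of each tree is conditioned on $\mathcal E$. This does not affect the data or the weights.

Under $\mathbb P^*$, define the *initial path* as follows. Start with the whole cube $A_0$. For $t\le r$, let $v_t$ be the best-scoring candidate not fixed in $A_{t-1}$, and set $A_t=A_{t-1}\cap\{\mathbf z:z_{v_t}=x_{v_t}\}$. This path depends only on $\Theta$, the responses and the irrelevant columns. Primes will refer to a second, independent randomization $\Theta'$ applied to the same data.

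**Lemma 4.** *Let $H$ be the number of coordinates common to $\{v_1,\dots,v_r\}$ and $\{v'_1,\dots,v'_r\}$. Then $\mathbb P^*[H=h]\le d^{-h/4}$ for $1\le h\le r$.*

**Proof.** Fix $t\le r$ and a cell $A$ defined by $t-1$ irrelevant coordinates. Condition on $\mathcal M_t$ and on $a(A)$, assumed regular. The variables $\xi_v(A)$ of the candidates not fixed in $A$ are independent, and there are at least $q/2$ of them. By Lemma 3, they are all below $u_*-5$ with probability at most $e^{-\ell^4}$. A union bound and (4) show that, outside a negligible event,
$$|\xi_{v_t}(A_{t-1})|\ge u_*-6\quad\text{and}\quad|\xi'_{v'_t}(A'_{t-1})|\ge u_*-6\qquad\text{for all }t\le r.\tag{6}$$
We may also assume that both weight vectors satisfy the first two conditions in $\Omega$, and that $|n^{-1}\sum_iw_iw'_i-1|\le n^{-1/3}$. The latter follows from Hoeffding's inequality for the second bootstrap sample, given $w$. Condition on such weights.

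Now fix two deterministic sequences $(v_t)$ and $(v'_t)$ with $h$ common coordinates. We bound the probability of (6) for these sequences. Choose coefficients $\theta_t,\theta'_t$ of arbitrary signs, with modulus $2/3$ at common coordinates and modulus $1$ elsewhere. Their moduli sum to $V=2r-2h/3$. If (6) holds, then for one of the $4^r$ choices of signs,
$$T:=\sum_t\theta_t\xi_{v_t}(A_{t-1})+\sum_t\theta'_t\xi'_{v'_t}(A'_{t-1})\ge(u_*-6)V.$$

All these cells have $m_A=\mathbb EY$. Hence
$$T=\frac1{\sqrt{2n}}\sum_i\frac{Y_i-\mathbb EY}{\sqrt{\operatorname{Var}Y}}\big(w_i\phi(\mathbf X_i)+w'_i\phi'(\mathbf X_i)\big),$$
where $\phi=\sum_t\theta_t\chi_t$ with $\chi_t(\mathbf z)=|A_{t-1}|^{-1/2}\mathbf 1_{\mathbf z\in A_{t-1}}z_{v_t}$, and $\phi'$ is defined in the same way.

Each of the families $(\chi_t)$ and $(\chi'_t)$ is orthonormal. If $v_t$ is not a common coordinate, then $\chi_t$ is orthogonal to the whole second family, and symmetrically for $v'_t$. Therefore
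$$\mathbb E\phi^2=\mathbb E\phi'^2=r-5h/9,\qquad|\mathbb E\phi\phi'|\le4h/9.$$
Since $Y$ is independent of the irrelevant coordinates, $T$ is a sum of independent centred terms. Each is bounded by $n^{-1/3}$, and their total variance is at most
$$(1+n^{-1/3})\big(2(r-5h/9)+4h/9\big)=(1+n^{-1/3})V.$$
Bernstein's inequality gives
$$\mathbb P^*[T\ge(u_*-6)V\mid w,w']\le\exp\big(-(u_*-6)^2V/2+o(1)\big)\le q^{-V}e^{O(r\sqrt\ell)}.$$

For the two sequences to be the initial paths, each of their terms must also be a candidate at the right time. This event is independent of $T$ and has probability $(q/(d-s))^{2r}$. There are at most $d^{2r-h}r^{2h}$ pairs of sequences. Altogether,
$$\mathbb P^*[H=h]\le(q^{2/3}/d)^he^{O(r\sqrt\ell)}+e^{-c\ell^2}.$$
This is at most $d^{-h/4}$, because $q\le d$ and $r\sqrt\ell=o(\ell)$. ∎

**Lemma 5.** *Let $J$ be a certificate at $\mathbf x$ with $\mathbf z\in B_k$, and let $\mathbf Z$ be as in Theorem 4.1. Let $\mathcal L$ be the event that the leaf of $\mathbf x$ contains $\mathbf Z$ and has size at least $n2^{-r-s-1}$. For every $\epsilon>0$, with probability tending to one,*
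$$\mathbb P_\Theta[\mathcal L]\ge d^{-\operatorname{cost}(J)-\epsilon}.$$

**Proof.** We work under $\mathbb P^*$. Put $A=A_r$, $C_p=A\cap B_p$ and $u=u_*+3r$. Let $a^p=a(C_{p-1})$ if step $p$ is blind and this vector is regular. Otherwise let $a^p=0$. Define
$$\Lambda_p=\prod_i(1+ua^p_iX_{ij_p}),\qquad W=2^r\,\mathbf 1_{\mathbf Z\in A}\prod_{p=1}^k\Lambda_p.$$

*Step 1: $\mathbb E^*_\Theta W\to1$ in probability.* Let $\mathcal F_p$ be generated by $\Theta$, $\Theta'$, $\mathbf Z$ and the variables listed in (B) for step $p$. The vector $a^p$ is $\mathcal F_p$-measurable and is supported on the observations in $B_{p-1}$. By (B), $\mathbb E^*[\Lambda_p\mid\mathcal F_p]=1$. Integrating the columns in reverse order, and then $\mathbf Z$, gives $\mathbb E^*[W\mid\Theta]=1$.

In the same way,
$$\mathbb E^*[\Lambda_p\Lambda'_p\mid\mathcal F_p]=\prod_i\big(1+u^2a^p_i(a^p_i)'\big)\le e^{u^2\rho},\qquad\rho=\min\Big\{2,\ \frac{C2^r}n\sum_iw_iw'_i\mathbf 1_{\mathbf X_i\in A\cap A'}\Big\},$$
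where $C$ depends only on $s$. The first term in the minimum comes from the Cauchy–Schwarz inequality, and the second from the definition of $a_i$. The variable $\rho$ is $\mathcal F_1$-measurable and does not depend on $\mathbf Z$. Since $|A\cap A'|=2^{H-2r}$, we obtain
$$\mathbb E\big[(\mathbb E^*_\Theta W)^2\big]=\mathbb E^*[WW']\le\mathbb E^*\big[2^He^{su^2\rho}\big].$$

On $\Omega\cap\Omega'\cap\{H\le r/2\}$, inequality (3) gives $\rho=O(\ell^42^{-r/2})$, so $u^2\rho=o(1)$. By Lemma 4, this event contributes at most $(1+o(1))\mathbb E^*2^H=1+o(1)$. Its complement contributes at most
$$2^re^{2su^2}\big(rd^{-r/8}+e^{-c\ell^2}\big)=o(1),$$
because $e^{2su^2}=d^{O(1)}$ and $r\to\infty$. So $\mathbb E^*_\Theta W$ has mean one and variance tending to zero.

*Step 2: a likely event under the tilted law.* Let $\mathbb Q$ be the law of $(\mathcal D_n,\mathbf Z,\Theta)$ with density $W$ with respect to $\mathbb P^*$. Let $\mathcal G$ be the event that $\Omega$ holds, that $\mathbf Z\in A$, and that for every blind step $p$,
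$$|\xi_{j_p}(C_{p-1})-u|\le r,\qquad|\xi_v(C_{p-1})|\le u_*+r\ \text{ for all }v\in\mathcal M_{r+p}\setminus\{j_p,v_1,\dots,v_r\}.\tag{7}$$
We show that $\mathbb Q[\mathcal G]\to1$.

The computation of Step 1 with $\Theta'=\Theta$ gives $\mathbb E^*W^2\le2^re^{2su^2}=d^{O(1)}$. By Cauchy–Schwarz, $\mathbb Q[\Omega^c]\to0$. Also, $\mathbf Z\in A$ almost surely under $\mathbb Q$.

Given $\mathcal F_p$, the law of column $j_p$ under $\mathbb Q$ has density $\Lambda_p$, because the later factors integrate to one. By Lemma 3(i) and Chebyshev's inequality, the first condition in (7) holds with probability tending to one.

For the second condition, fix $\Theta$ and an irrelevant coordinate $v\in\mathcal M_{r+p}$. Define $W^{(v)}$ and $a^{p,(v)}$ as above, after deleting $v$ from $\mathcal M_1,\dots,\mathcal M_r$. They are independent of column $v$, and $\mathbb E^*[W^{(v)}\mid\Theta]=1$. They equal $W$ and $a^p$ when $v\notin\{v_1,\dots,v_r\}$. The conditional $\mathbb Q$-probability that $\Omega$ holds and $v$ violates (7) is thus at most
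$$\mathbb E^*\Big[W^{(v)}\,\mathbf 1\Big\{\Big|\sum_ia_i^{p,(v)}X_{iv}\Big|>u_*+r\Big\}\ \Big|\ \Theta\Big]=o(1/q),$$
by Lemma 3(ii). Summing over at most $sq$ pairs $(p,v)$ proves the claim.

*Step 3: on $\mathcal G$, the tree follows $J$.* The cells $A_0,\dots,A_r$ and $C_1,\dots,C_k$ have size at least $n2^{-r-s-1}>n_1$. Only $C_k$ is pure. By Lemma 1(b), the tree does not stop at any of the others, and its first $r$ cuts are those of the initial path.

At $C_{p-1}$, the only relevant candidate is $j_p$. If the step is visible, its gain is at least $n^{1-o(1)}$, while the other gains are $O(\ell^{18})$. If the step is blind, it wins by (4) and (7), since $u-r=u_*+2r$. The leaf of $\mathbf x$ is therefore $C_k$, and $\mathcal L$ holds.

*Step 4: conclusion.* Let $b$ be the number of blind steps. On $\mathcal G$, Lemma 3(i) gives
$$W\le2^re^{b(u^2/2+ur+1)}=d^{b\gamma+o(1)}.$$
With (5), this yields
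$$\mathbb P_\Theta[\mathcal L]\ge\mathbb P[\mathcal E]\,\mathbb P^*_\Theta[\mathcal G]\ge d^{-k(1-\gamma)-b\gamma-o(1)}\big(\mathbb E^*_\Theta W-\mathbb E^*_\Theta[W\mathbf 1_{\mathcal G^c}]\big).$$
The first term in parentheses tends to one in probability. The second has expectation $\mathbb Q[\mathcal G^c]\to0$. Finally, $k(1-\gamma)+b\gamma=\operatorname{cost}(J)$. ∎

**Proof of Theorem 4.1.** The lower bounds follow from Lemma 5, applied to cheapest certificates, and from $N_n\ge1$.

For the upper bounds, we use Lemma 1. On $\Omega$, the leaf of $\mathbf x$ is either pure, or has size at most $n_1$ and mass at most $2n_1/n$. If it is pure and contains $\mathbf Z$, its sequence of relevant cuts begins with a certificate whose last cell contains $\mathbf z$. There are finitely many certificates, so Lemma 2 gives
$$\mathbb EK_n(\mathbf x,\mathbf Z)\le d^{-c(\mathbf x,\mathbf z)+o(1)}+2^{s+1}n_1/n+\mathbb P[\Omega^c],$$
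$$\mathbb EN_n(\mathbf x,\Theta)\le nd^{-c(\mathbf x)+o(1)}+n_1+n\mathbb P[\Omega^c].$$
Markov's inequality completes the proof. ∎

**Proof of Theorem 4.2.** Write $N=N_n(\mathbf x,\Theta)$. We always have $\langle N^\beta\rangle\ge1$. By Markov's inequality, $n^\beta\langle\mathbf 1_{\Omega^c}\rangle\to0$ in probability.

(i) On $\Omega$, a tree with $N>n_1$ predicts $m(\mathbf x)+o(1)$. Hence
$$|m^{(\beta)}_{M,n}(\mathbf x)-m(\mathbf x)|\le o(1)+2\,\frac{n_1^\beta+n^\beta\langle\mathbf 1_{\Omega^c}\rangle}{\langle N^\beta\rangle}.\tag{8}$$
Take $0<\epsilon<\kappa-c(\mathbf x)$, and apply Lemma 5 to a cheapest certificate at $\mathbf x$. If $M$ is finite, $M\langle\mathbf 1_{\mathcal L}\rangle$ is binomial given $(\mathcal D_n,\mathbf Z)$. With probability tending to one, its mean is at least $Md^{-c(\mathbf x)-\epsilon}$, which tends to infinity. So, for finite or infinite $M$, we have $\langle\mathbf 1_{\mathcal L}\rangle\ge d^{-c(\mathbf x)-\epsilon}/2$ with probability tending to one. In that case
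$$\langle N^\beta\rangle\ge d^{\alpha\beta-c(\mathbf x)-\epsilon-o(1)}.$$
The right side of (8) therefore tends to zero in probability. The estimate is bounded, so it converges in $L^2$.

(ii) Let $F$ be the event that the leaf of $\mathbf x$ is pure. Lemma 2 gives $\mathbb P[F]\le d^{-c(\mathbf x)+o(1)}$. If $\alpha\beta<c(\mathbf x)$, then $\mathbb E[N^\beta\mathbf 1_F]\to0$. If $\mu<c(\mathbf x)$, then with probability tending to one no tree satisfies $F$. In both cases,
$$\langle N^\beta\mathbf 1_F\rangle\to0\quad\text{in probability.}\tag{9}$$
When $n_0\ge\ell^{20}$, Lemma 1(a) applies on $\Omega$ to every leaf, since its parent has size above $\ell^{20}$. An impure leaf then predicts at most $\lambda(1-2^{1-s})+o(1)$ in absolute value. By (9), so does the estimate, up to a term tending to zero in probability. Since $|m(\mathbf x)|=\lambda$, the result follows.

(iii) Let $R$ be the event that the path of $\mathbf x$ contains a relevant cut. Outside $R$, the points $\mathbf x$ and $\mathbf x'$ share a leaf. By assumption, every route of length one has positive cost. Lemma 2 gives $\mathbb P[R]\le d^{-\eta}$ for some $\eta>0$. Statement (9) did not use the lower bound on $n_0$, so
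$$\langle N^\beta\mathbf 1_R\rangle\le\langle N^\beta\mathbf 1_F\rangle+n_1^\beta\langle\mathbf 1_R\rangle+n^\beta\langle\mathbf 1_{\Omega^c}\rangle\to0$$
in probability. The same holds at $\mathbf x'$. Thus the numerators of the two estimates differ by a term tending to zero, and so do their denominators. The denominators are at least one and the estimates are bounded, which proves the claim. ∎

**Proof of Theorem 4.3.** *Step 1: large leaves are accurate.* Choose $\eta\in(0,1]$ such that $|g(\mathbf y)-g(\mathbf y')|\le\epsilon/4$ whenever $\|\mathbf y-\mathbf y'\|_\infty\le\eta$. Set $\delta_0=\eta^s\epsilon^2/32$.

Suppose that $|m(\mathbf x)-m_A|>\epsilon/2$ at some point $\mathbf x$ of a cell $A$. Shrink the relevant sides of $A$ towards $\mathbf x$ by the factor $\eta$. On the resulting subset, $|m-m_A|>\epsilon/4$. Hence $\operatorname{Var}(Y\mid\mathbf X\in A)\ge\sigma^2+2\delta_0\ge\tau+\delta_0$. By Lemma 1, on $\Omega$ every leaf $A$ of size above $n_1$ therefore satisfies
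$$\sup_{\mathbf x\in A}|\bar Y(A)-m(\mathbf x)|\le\epsilon/2+o(1).\tag{10}$$

*Step 2: a favourable bootstrap sample.* Consider the cells obtained by cutting along the relevant coordinates in a fixed cyclic order, at any positions in $\Gamma$. By uniform continuity, there is a depth $k_0$ at which all of them satisfy $\operatorname{Var}(Y\mid\mathbf X\in A)\le(\tau+\sigma^2)/2$. Let $\mathcal A$ be the family of these cells of depth less than $k_0$. It is finite and does not depend on $d$.

Let $\mathcal H$ be the event that $\Omega$ holds and that, in every cell of $\mathcal A$, every relevant cut has a larger gain than every irrelevant cut. We claim that $\mathbb P_\Theta[\mathcal H]\ge d^{-C}$ with probability tending to one, for some constant $C$.

Put $h_0(\mathbf x)=\sum_{j\in S}x_j$ and $\psi=\varepsilon h_0(\mathbf X)$, with sample values $\psi_i$ and sample mean $\bar\psi$. Let $\theta=K\sqrt{\ell/n}$, where $K$ is a constant chosen below. Under a new law $\mathbb Q$, the data are unchanged, and each bootstrap draw selects observation $i$ with probability $(1+\theta(\psi_i-\bar\psi))/n$. Given the data, the density of $\mathbb Q$ has second moment at most $(1+\theta^2\|\psi\|_\infty^2)^n\le d^{K^2\|\psi\|_\infty^2}$. By Cauchy–Schwarz, for every event $E$,
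$$\mathbb P_\Theta[E]\ge d^{-K^2\|\psi\|_\infty^2}\,\mathbb Q_\Theta[E]^2.\tag{11}$$
In particular $\mathbb Q[\Omega^c]\to0$.

Consider the $O(d)$ functions $h=\mathbf 1_{\mathbf X\in B}$ and $h=Y\mathbf 1_{\mathbf X\in B}$, where $B$ is a child of a cell of $\mathcal A$ under any cut. Apply Hoeffding's inequality first to the sample means of $h$, $h\psi$ and $\psi$, and then to the bootstrap draws. With $\mathbb Q$-probability tending to one, for all these $h$,
$$\frac1n\sum_iw_ih(\mathbf X_i,Y_i)=\mathbb Eh+\theta\,\mathbb E[h\psi]+O(\sqrt{\ell/n}).$$
For $d$ large, the implied constant does not depend on $K$.

Now $\mathbb E[\psi\mid\mathbf X]=0$ and $\mathbb E[Y\psi\mid\mathbf X]=\sigma^2h_0(\mathbf X)$. For a cut with upper child $A_+$ and lower child $A_-$, let $\Delta(\cdot)$ be the population mean on $A_+$ minus that on $A_-$. We obtain
$$\bar Y(A_+)-\bar Y(A_-)=\Delta(m)+\theta\sigma^2\Delta(h_0)+O(\sqrt{\ell/n}).$$
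For an irrelevant cut, $\Delta(m)=\Delta(h_0)=0$. For a relevant cut, $\Delta(h_0)$ is half the length of the side being cut, so it is bounded below. Moreover $\Delta(m)$ takes finitely many values, which do not depend on $d$. It is thus either zero or dominates the other terms.

The gain is within constant factors of $n(\bar Y(A_+)-\bar Y(A_-))^2$. A large enough $K$ therefore gives $\mathbb Q[\mathcal H]\to1$. Then $\mathbb Q_\Theta[\mathcal H]\ge1/2$ with probability tending to one, and (11) proves the claim.

*Step 3: conclusion.* Require that, at each node of depth less than $k_0$, the only relevant candidate be the next coordinate in the cyclic order. This event is independent of the data and the weights, and has probability at least $(3^{-s}/d)^{2^{k_0}}$. Let $\mathcal L$ now denote its intersection with $\mathcal H$.

On $\mathcal L$, all cuts follow the cyclic order and the tree stops by depth $k_0$. Every leaf then has size at least $c_1n$, for a constant $c_1>0$. By Step 2, there is a constant $c_\star$ such that $\mathbb P_\Theta[\mathcal L]\ge d^{-c_\star}$ with probability tending to one.

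If $\mu>c_\star$, the binomial argument used for Theorem 4.2(i) gives $\langle\mathbf 1_{\mathcal L}\rangle\ge d^{-c_\star}/2$ with probability tending to one. By (10), simultaneously for all $\mathbf x$,
$$|m^{(\beta)}_{M,n}(\mathbf x)-m(\mathbf x)|\le\frac\epsilon2+o(1)+2\|Y\|_\infty\,\frac{n_1^\beta+n^\beta\langle\mathbf 1_{\Omega^c}\rangle}{(c_1n)^\beta\langle\mathbf 1_{\mathcal L}\rangle}.$$
The last term tends to zero in probability when $\alpha\beta>c_\star$. ∎
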